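\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\zero}{\mathbf{0}}

\title{Locally Uniformly Stable Equilibria are Collectively Rational:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of So and Ma: a mixed Nash equilibrium that is \emph{locally uniformly stable} is \emph{locally strategically Pareto optimal}. The original proof reduces the statement to a theorem of Mor\'e and Rheinboldt on $\mathrm{P}_0$-functions. Ours takes a smallest coalition that profits from deviating and maximizes one explicit product over a cube. The maximizer is interior, and its first-order condition is an eigenvector equation that uniform stability forbids. Only elementary calculus and the continuity of the determinant are needed.

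\vspace{3pt}\noindent{\footnotesize\textbf{Keywords:} learning in games, mixed Nash equilibria, uniform stability, Pareto optimality, Nash product}
\end{abstract}

\section{Introduction}

A \citet{nash1951} equilibrium is safe against players who deviate alone. It need not be safe against players who deviate together, and the prisoner's dilemma shows that all of them may gain by doing so. \citet{soma2025} discovered that, for mixed equilibria, a condition coming from learning dynamics closes this gap. Their condition, \emph{uniform stability}, asks that the Jacobian of the game have only imaginary eigenvalues, however the players precondition their own gradients. When it holds around an equilibrium, no small joint deviation benefits everyone, up to strategic equivalence.

The hypothesis concerns derivatives at one point at a time, while the conclusion compares payoffs at two different points. So and Ma pass from one to the other by way of principal minors and a classical theorem on nonlinear maps of rectangles. This leaves a natural question:
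\begin{center}
\begin{minipage}{0.8\textwidth}
\centering
\textit{Starting from a deviation that benefits every player, can one directly exhibit the eigenvector that violates uniform stability?}
\end{minipage}
\end{center}
We do so by the method of Rolle's theorem: we write down a function that vanishes on the boundary of a cube, and differentiate it at its maximum.

\subsection{Main results}

Our contribution is a new proof of the main theorem of \citet{soma2025}, with the same hypotheses and the same conclusion. The terms are defined in Sections~\ref{sec:prelim} and~\ref{sec:stability}.

\begin{theorem}[So and Ma]\label{thm:main}
In a general-sum normal-form game with any number of players, every locally uniformly stable mixed Nash equilibrium is locally strategically Pareto optimal.
\end{theorem}

The proof sets two facts against each other. Here $\bJ$ is the game Jacobian, and $\bK$ stands for a positive-semidefinite, block-diagonal matrix.

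\begin{center}
\begin{minipage}{0.95\textwidth}
\textbf{Uniform stability excludes the eigenvalue one.} Wherever $\bJ$ is uniformly stable, $\bI-\bJ\bK$ is invertible for every $\bK$ (Lemma~\ref{lem:det}).

\medskip
\textbf{A profitable deviation produces the eigenvalue one.} If all players gain from a deviation, then at some partial version of that deviation, $\bI-\bJ\bK$ is singular for an explicit $\bK$.
\end{minipage}
\end{center}
Section~\ref{sec:idea} explains the idea. The complete proof is in Appendices~\ref{app:lemma} and~\ref{app:theorem}, and it relies on none of the works cited below.

\subsection{Related work}

The only earlier proof of Theorem~\ref{thm:main} that we know is that of \citet{soma2025}. It restricts each player to a segment, and shows by a limit and a change of basis that the restricted game is uniformly stable. A second limit shows that the principal minors of its negative Jacobian are non-negative, so that this matrix is $\mathrm{P}_0$ in the sense of \citet{fiedler1966}. The step from derivatives to payoffs is then supplied by \citet[Corollary~5.3]{more1973}. That result descends from the work of \citet{gale1965}. The usual route to it combines a theorem on linear inequalities for matrices with positive principal minors, an induction over the faces of a rectangle, and a perturbation to allow minors that vanish.

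We keep two devices of So and Ma: the restriction to segments, and the use of rank-one preconditioners as limits of positive-definite ones. Our choice of a smallest coalition is a form of Gale and Nikaido's induction over faces. The function that we maximize is modeled on the bargaining product of \citet{nash1950}. What we add is the observation that its critical-point equation already contradicts uniform stability. The stability of the restricted game, the principal minors, the linear inequalities and the theory of $\mathrm{P}_0$-functions then all become unnecessary.

Preconditioned game dynamics have also been used recently to select among equilibria \citep{mahesh2026}, and to characterize the equilibria of generic symmetric two-player games that are stable under \emph{some} myopic dynamics \citep{du2026}. Both works concern asymptotic stability, a different notion from the one considered here.

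\section{Preliminaries}\label{sec:prelim}

We use the definitions of \citet{soma2025}. In a \emph{normal-form game}, each player $n\in[N]$ picks a point $x_n$ in the probability simplex $\Omega_n$ over a finite set of actions. The utility $f_n(\bx)=f_n(x_n;\bx_{-n})$ is the expected payoff under independent randomization, so it is a polynomial that is affine in each player's strategy. We write $\nabla_n$ for the gradient in $x_n$.

\begin{definition}[Mixed Nash equilibrium]
A joint strategy $\bx^*$ is a \emph{Nash equilibrium} if $x_n^*$ maximizes $f_n(\,\cdot\,;\bx^*_{-n})$ over $\Omega_n$ for each $n$. It is \emph{mixed} if each $x_n^*$ is interior to its simplex.
\end{definition}

\begin{definition}[Local strategic Pareto optimality]
The \emph{strategic component} of $f_n$ at $\bx^*$ is
\[\tilde f_n(\bx)=f_n(\bx)-f_n(x_n^*;\bx_{-n}),\]
which vanishes at $\bx^*$. We call $\bx^*$ \emph{locally strategically Pareto optimal} if some neighborhood of it contains no $\bx$ with $\tilde f_n(\bx)>0$ for all $n\in[N]$.
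\end{definition}

Given a mixed Nash equilibrium $\bx^*$, we identify the affine hull of $\Omega_n$ with $\RR^{d_n}$, placing the origin at $x_n^*$. Since $f_n$ is affine in $x_n$, and since $x_n^*=0$ is an interior maximizer,
\begin{equation}\label{eq:basic}
\tilde f_n(\bx)=x_n^\top\nabla_n f_n(\bx)\qquad\text{and}\qquad \nabla_n f_n(\zero)=0.
\end{equation}

\section{Uniform stability and determinants}\label{sec:stability}

All block matrices have block sizes $d_1,\dots,d_N$. Positive-definite and positive-semidefinite matrices are real and symmetric.

\begin{definition}[Game Jacobian]
The \emph{game Jacobian} $\bJ(\bx)$ is the derivative of $(\nabla_1f_1,\dots,\nabla_Nf_N)$ at $\bx$. Its block $J_{nm}(\bx)$ is the derivative of $\nabla_nf_n$ with respect to $x_m$.
\end{definition}

\begin{definition}[Uniform stability]
A block matrix $\bJ$ is \emph{uniformly stable} if $\mathrm{spec}(\bH^{-1}\bJ)\subseteq i\RR$ for every positive-definite, block-diagonal $\bH$. An equilibrium is \emph{locally uniformly stable} if $\bJ(\bx)$ is uniformly stable throughout some neighborhood of it.\footnote{The choice of coordinates is immaterial. A block-diagonal change of basis $\mathbf{B}$ turns $\bJ$ into $\mathbf{B}^\top\bJ\mathbf{B}$, and $\bH^{-1}\mathbf{B}^\top\bJ\mathbf{B}$ is similar to $(\mathbf{B}\bH^{-1}\mathbf{B}^\top)\bJ$.}
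\end{definition}

We need just one consequence of this definition, proved in Appendix~\ref{app:lemma}.

\begin{lemma}[Determinant bound]\label{lem:det}
If $\bJ$ is uniformly stable, then $|\det(\bI-\bJ\bK)|\ge1$ for every positive-semidefinite, block-diagonal $\bK$.
\end{lemma}

\section{The spectral meaning of a profitable deviation}\label{sec:idea}

The idea is easiest to see when each strategy is a single number $t_n$. Then $\tilde f_n(\bt)=t_ng_n(\bt)$, where $g_n=\partial_nf_n$ is the marginal gain of player $n$, and $J_{nm}=\partial_mg_n$. Suppose that everyone gains at $\bt=(1,\dots,1)$, and that no smaller coalition can profit within the cube $[0,1]^N$. Consider
\[P(\bt)=\prod_n(1-t_n)\max\{g_n(\bt),0\}.\]
This function is positive just inside the corner $(1,\dots,1)$, and it vanishes on the faces $t_n=1$. It also vanishes on the faces $t_n=0$. At the origin this is the equilibrium condition, and elsewhere a positive value would reveal a smaller profitable coalition. So $P$ has an interior maximum, where differentiating $\log P$ gives
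\[\sum_n\frac{1}{g_n}\,J_{nm}=\frac1{1-t_m}\qquad\text{for all }m.\]
Thus $\bJ$ sends one positive row vector to another. After the columns of $\bJ$ are rescaled by positive numbers, the first vector is a left eigenvector with eigenvalue one, which Lemma~\ref{lem:det} forbids. Appendix~\ref{app:theorem} carries out the same computation for general games, with $t_n$ measuring how far player $n$ moves along their deviation.

\section{Discussion}

We end with three remarks, none of which is needed for the proof.

\paragraph{Coalitions of any size} The proof shows that in every small deviation, one of the players who actually moves has $\tilde f_n\le0$. So the equilibrium is locally \emph{strong}, in the sense of \citet{aumann1959}, for the strategic components. The argument applies on any product of convex sets that contains the equilibrium and on which $\bJ$ is uniformly stable.

\paragraph{The theorem of Mor\'e and Rheinboldt} The same lines also prove the result that the original proof cites. Let $Q:[0,1]^N\to\RR^N$ be differentiable, with all principal minors $\det Q'[T]$ non-negative everywhere, and fix $\by\in[0,1]^N$. In Appendix~\ref{app:theorem}, take $U=[0,1]^N-\by$, replace $\nabla_nf_n(\bx)$ by $Q_n(\by)-Q_n(\by+\bx)$, and define $\tilde f_n$ by \eqref{eq:basic}. Then $\bJ=-Q'$, and the role of Lemma~\ref{lem:det} is played by the expansion
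\[\det(\bI+Q'\bK)=\sum_{T\subseteq[N]}\det Q'[T]\prod_{n\in T}K_n\ \ge\ 1.\]
It follows that every $\mathbf{z}\ne\by$ in the cube has an index $n$ with $z_n\neq y_n$ and $(z_n-y_n)(Q_n(\mathbf{z})-Q_n(\by))\ge0$. That is, $Q$ is a $\mathrm{P}_0$-function.

\paragraph{The role of the neighborhood} Our eigenvector appears at a point other than the equilibrium, and this cannot be avoided. Take three players with $x_n\in[-1,1]$ and the common utility $x_1x_2x_3$. The origin is a mixed equilibrium, and $\bJ(\zero)=0$ is uniformly stable. Yet all players gain at $(s,s,s)$ for every $s\in(0,1]$.

\begin{thebibliography}{9}

\bibitem[Aumann(1959)]{aumann1959}
R.~J. Aumann. Acceptable points in general cooperative $n$-person games. In \emph{Contributions to the Theory of Games IV}, pages 287--324. Princeton University Press, 1959.

\bibitem[Du(2026)]{du2026}
S.~Du. A note on learnable Nash equilibrium. arXiv:2606.22701, 2026.

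\bibitem[Fiedler and Pt\'ak(1966)]{fiedler1966}
M.~Fiedler and V.~Pt\'ak. Some generalizations of positive definiteness and monotonicity. \emph{Numerische Mathematik}, 9:163--172, 1966.

\bibitem[Gale and Nikaido(1965)]{gale1965}
D.~Gale and H.~Nikaido. The Jacobian matrix and global univalence of mappings. \emph{Mathematische Annalen}, 159:81--93, 1965.

\bibitem[Mahesh et~al.(2026)]{mahesh2026}
K.~Mahesh, R.~Zhang, M.~R. Benjamin, and G.~Zardini. Metric-based equilibrium selection in noncooperative differentiable games. arXiv:2610.07307, 2026.

\bibitem[Mor\'e and Rheinboldt(1973)]{more1973}
J.~Mor\'e and W.~Rheinboldt. On P- and S-functions and related classes of $n$-dimensional nonlinear mappings. \emph{Linear Algebra and its Applications}, 6:45--68, 1973.

\bibitem[Nash(1950)]{nash1950}
J.~Nash. The bargaining problem. \emph{Econometrica}, 18:155--162, 1950.

\bibitem[Nash(1951)]{nash1951}
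J.~Nash. Non-cooperative games. \emph{Annals of Mathematics}, 54:286--295, 1951.

\bibitem[So and Ma(2025)]{soma2025}
G.~So and Y.-A. Ma. Learnable mixed Nash equilibria are collectively rational. arXiv:2510.14907, 2025.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Lemma~\ref{lem:det}}\label{app:lemma}

\begin{proof}
If $\bK$ is positive definite, then $\bJ\bK$ is similar to $\bK\bJ$, whose eigenvalues are imaginary (take $\bH=\bK^{-1}$). So $\det(\bI-\bJ\bK)$ is a product of numbers $1-i\omega$ with $\omega\in\RR$, each of modulus at least one. For semidefinite $\bK$, apply this to $\bK+\varepsilon\bI$ and let $\varepsilon\downarrow0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\begin{proof}
Let $U$ be a product of open balls $U_n\subseteq\Omega_n$, centered at the equilibrium $\zero$, on which $\bJ$ is uniformly stable. Call $\bx\in U$ \emph{profitable} if its \emph{coalition} $\{n:x_n\ne0\}$ is nonempty and $\tilde f_n(\bx)>0$ for every member $n$. A point of $U$ at which all the $\tilde f_n$ are positive is profitable. So it suffices to show that there are no profitable points.

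Suppose otherwise, and choose a profitable $\bx$ whose coalition $S$ is as small as possible. For $\bt\in[0,1]^S$, let $\bt\odot\bx\in U$ have blocks $t_nx_n$ for $n\in S$ and $0$ for $n\notin S$. For $n\in S$, put
\[g_n(\bt)=x_n^\top\nabla_nf_n(\bt\odot\bx).\]
By \eqref{eq:basic}, we have $\tilde f_n(\bt\odot\bx)=t_ng_n(\bt)$ and $g_n(\zero)=0$. Since $g_n(1,\dots,1)=\tilde f_n(\bx)>0$, the continuous function
\[P(\bt)=\prod_{n\in S}(1-t_n)\max\{g_n(\bt),0\}\]
is positive at $(s,\dots,s)$ for $s$ slightly below one. Fix a maximizer $\bt$ of $P$ on $[0,1]^S$.

\paragraph{The maximizer is interior} As $P(\bt)>0$, we have $t_n<1$ and $g_n(\bt)>0$ for all $n\in S$. In particular $\bt\ne\zero$, so $\bt\odot\bx$ is profitable, with coalition $\{n\in S:t_n>0\}$. By the minimality of $S$, every $t_n$ is positive.

\paragraph{The first-order condition gives an eigenvector} Write $g_n=g_n(\bt)$ and $\bJ=\bJ(\bt\odot\bx)$. The chain rule gives $\partial_mg_n=x_n^\top J_{nm}x_m$, so the condition $\partial_m\log P(\bt)=0$ reads
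\begin{equation}\label{eq:foc}
\sum_{n\in S}\frac{x_n^\top J_{nm}x_m}{g_n}=\frac1{1-t_m}\qquad\text{for all } m\in S.
\end{equation}
Define a nonzero vector $\bw$ and a positive-semidefinite, block-diagonal matrix $\bK$ by
\[w_n=\frac{x_n}{g_n}\qquad\text{and}\qquad K_n=\frac{1-t_n}{g_n}\,x_nx_n^\top\qquad\text{for } n\in S,\]
with zero blocks for $n\notin S$. For $m\in S$, equation \eqref{eq:foc} shows that the $m$th block of $\bw^\top\bJ\bK$ is
\[\bigg(\sum_{n\in S}\frac{x_n^\top J_{nm}x_m}{g_n}\bigg)\,\frac{1-t_m}{g_m}\,x_m^\top=w_m^\top.\]
For $m\notin S$, that block and $w_m^\top$ are both zero. Hence $\bw^\top\bJ\bK=\bw^\top$, so $\det(\bI-\bJ\bK)=0$. Since $\bt\odot\bx\in U$, this contradicts Lemma~\ref{lem:det}.
\end{proof}

\end{document}
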